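# LEARNING LINEAR CAUSAL ABSTRACTIONS: HARDNESS AND A SHARP THRESHOLD FOR WEAKLY COUPLED ACYCLIC MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent framework learns a causal abstraction of a linear model on $p$ variables by minimizing reconstruction error subject to a tolerance on abstraction error. Its exactness guarantee needs the restrictive One-Child condition, and its authors ask for tighter conditions that can still be learned efficiently. We prove limits on such improvements, assuming $\mathrm P\neq\mathrm{NP}$ and, as in that framework, no high-level self-loops.

Fix $k\ge3$, and suppose an acyclic model has an exact $k$-cluster abstraction that reconstructs almost all of its squared weight. No polynomial-time learner can always reconstruct more than a fraction $1/(k-1)+\varepsilon$. This holds even with $p^{1-\varepsilon}$ clusters and tolerance $p^{-2k-2}$ under standard Gaussian noise. The constant is sharp as the spectral norm of the weights tends to zero, where a two-cluster One-Child abstraction with marginalization attains it. We also show that every graphical condition between All-In with One-Child and All-In alone makes the fraction of inter-cluster edges hard to approximate within any constant factor.

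## 1 INTRODUCTION

A causal abstraction replaces a large structural causal model (SCM) by a small one that gives the same answers about interventions on aggregate variables (Beckers & Halpern, 2019). Consistency alone is easy to achieve, since all variables can be merged into one. The learning problem is to stay consistent while keeping as much of the original model as possible.

Anonymous (2027), which we call *the source paper*, formulates this problem for linear SCMs. It proves that an acyclic clustering supports an exact abstraction under two conditions, All-In and One-Child. One-Child forbids branching in the high-level graph and can discard most of the model. The source paper therefore offers heuristics that trade exactness for information, and asks whether less restrictive conditions can be learned efficiently.

We show that, in the worst case, much of this loss is computationally unavoidable. Call $1-\mathrm{ReconErr}^2$ the *gain* of an abstraction. All results concern acyclic low-level models and high-level models without self-loops.

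1. **A lower bound for every learner (Theorem 6).** For fixed $k\ge3$, it is NP-hard to find gain above $1/(k-1)+\varepsilon$ when an exact $k$-cluster abstraction has gain close to $1$. The learner may use $p^{1-\varepsilon}$ clusters, signed weights, marginalization and cancellation. It may also incur abstraction error $p^{-2k-2}$ under standard Gaussian noise.
2. **A matching algorithm under weak coupling (Theorem 7).** If the weight matrix has $\|\mathbf A\|_2\le\lambda\le1/2$, we can efficiently find an exact two-cluster One-Child abstraction, possibly with marginalization. Up to an additive $\varepsilon$, its gain is at least $(1-4\lambda^2)/(k-1)$ times that of the best acyclic $k$-cluster solution. The lower bound holds for every $\lambda>0$, so the two bounds meet as $\lambda\to0$.
3. **A lower bound for tighter graphical conditions (Theorem 10).** Suppose a two-cluster All-In and One-Child partition cuts almost every edge. It is still NP-hard to find an All-In partition with at most $p^{1-\varepsilon}$ clusters that cuts more than an $\varepsilon$ fraction. In contrast, the best acyclic One-Child partition can be computed exactly (Proposition 9).

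Section 2 gives definitions, and Section 3 develops the main lower bound. Section 4 gives the matching algorithm and treats partition learning. Proofs are in Appendix A.

### 1.1 Related Work

Massidda et al. (2024) characterized linear abstractions by equations on blocks of the weight matrix. The source paper extends these equations and introduces the objectives that we study. Zhu et al. (2024) learn abstractions without supervision by gradient methods. Massidda et al. (2026) complete a partly specified abstraction to a causally sufficient one. We know of no earlier hardness theorem or approximation guarantee for the source paper's objectives.

For a *given* split into cause and target variables, the two-cluster abstraction in our algorithm is that of Kekić et al. (2024). The same formula underlies Theorem 8 of the source paper. Our contribution is to choose the split and the target with a guarantee. We use maximum closure (Picard, 1976) and enumeration over a low-rank approximation, in the style of Frieze & Kannan (1999).

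The nearest hardness results concern role assignments, which resemble All-In partitions (Fiala & Paulusma, 2005), and approximately equitable partitions (Scholkemper & Schaub, 2023). Those problems do not allow the solver to choose real aggregation weights. Our reductions start from the results of Schaefer (1978) and Dinur et al. (2005).

## 2 BACKGROUND

**Notation.** We write $[p]=\{1,\dots,p\}$. The vector $\mathbf e_r$ is a standard basis vector, and $\mathbf F_L$ is the coordinate projection onto $L\subseteq[p]$. A linear SCM satisfies $\mathbf X=\mathbf A^T\mathbf X+\mathbf U$ and has an edge $r\to r'$ when $a_{rr'}\ne0$. Throughout, $\mathbf A$ is rational, non-zero and acyclic. We set $\mathbf E=(\mathbf I-\mathbf A)^{-1}$.

**Definition 1 (Candidate).** A *candidate* with $K$ clusters consists of:

- a cluster assignment $\kappa:[p]\to[K]$;
- matrices $\mathbf T,\mathbf S\in\mathbb R^{p\times K}$ whose row $r$ vanishes outside column $\kappa(r)$, where $\mathbf T$ has unit columns;
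- a matrix $\tilde{\mathbf A}\in\mathbb R^{K\times K}$ with zero diagonal for which $\tilde{\mathbf E}=(\mathbf I-\tilde{\mathbf A})^{-1}$ exists.

The candidate is *exact* if the following residual vanishes:
$$\boldsymbol\Delta:=(\mathbf I-\mathbf A)\mathbf S-\mathbf T(\mathbf I-\tilde{\mathbf A}).\tag{1}$$

The matrices $\mathbf T$ and $\mathbf S$ aggregate the endogenous and exogenous variables. Exactness is the matrix form of the characterization of constructive abstraction in Theorem 5 of the source paper. Write $t_r,s_r$ for the entries of $\mathbf T,\mathbf S$ in position $(r,\kappa(r))$. Variable $r$ is *marginalized* if $t_r=0$.

**Definition 2 (Errors).** With $\mathbf u\sim\mathcal N(\mathbf 0,\mathbf I)$, let
$$\mathrm{ReconErr}=\frac{\|\mathbf A-\mathbf T\tilde{\mathbf A}\mathbf T^\dagger\|_F}{\|\mathbf A\|_F},\qquad \mathrm{RAE}_0=\frac{\mathbb E\|\mathbf u^T(\mathbf E\mathbf T-\mathbf S\tilde{\mathbf E})\|_2}{\mathbb E\|\mathbf u^T\mathbf E\mathbf T\|_2},$$
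and let $\mathrm{Gain}=1-\mathrm{ReconErr}^2$.

The source paper's Relative Abstraction Error is a maximum over interventions, and $\mathrm{RAE}_0$ is its term for the empty intervention. A tolerance on that error, or on its singleton proxy, therefore bounds $\mathrm{RAE}_0$.

For an invertible diagonal $\mathbf W$, replacing $(\mathbf T,\mathbf S,\tilde{\mathbf A})$ by $(\mathbf{TW},\mathbf{SW},\mathbf W^{-1}\tilde{\mathbf A}\mathbf W)$ preserves exactness and Gain. We may thus describe exact candidates without normalizing them.

**Definition 3 (Graphical conditions).** The *cluster graph* of a partition has an edge $i\to j$, for $i\ne j$, when some variable in $i$ has an edge into $j$.

- The partition is *All-In* if, for each such edge, every variable in $i$ has an edge into $j$.
- It is *One-Child* if every cluster has at most one child.
- $\mathrm{Intra}$ is the fraction of low-level edges that lie inside clusters.

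An All-In partition of an acyclic graph has an acyclic cluster graph, because a cycle of clusters would yield an infinite low-level walk.

## 3 HARDNESS OF LINEAR ABSTRACTION

### 3.1 Problem Setup

A learner receives $\mathbf A$, a cluster budget and a tolerance. It must return a candidate that respects both limits and has large Gain.

We analyse candidates one row at a time. Let $\phi_r$ be row $r$ of $\mathbf{AS}$. If every entry of $\boldsymbol\Delta$ is at most $\xi$ in absolute value, then for $i=\kappa(r)$,
$$|\phi_r(j)-t_r\tilde a_{ij}|\le\xi\quad(j\ne i),\qquad |s_r-t_r-\phi_r(i)|\le\xi.\tag{2}$$

We reduce from *exact hitting set*. Given $m$ sets $Q\subseteq[n]$ of size at most three, the task is to decide whether some $H\subseteq[n]$ meets each of them exactly once. This is NP-complete (Schaefer, 1978). By adding a fresh element, we may assume that one of the sets is a singleton. By padding, we may assume that $n$ is large.

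### 3.2 A Hard Family of Models

Fix $k\ge3$, a rational $\eta\in(0,1/8]$ and a positive integer $h$. Put
$$K=(n+m)^h,\qquad p=k+(k-2)\bigl(n+m(K+1)\bigr),\qquad \delta=1/p.$$
There are three kinds of variable. We specify each by its row of $\mathbf A$.

- **Spine.** For $a\in[k]$, the variable $v_a$ has row $\mathbf f_a=\sum_{b>a}\eta^{b-a}\mathbf e_{v_b}$.
- **Switches.** For $a\in[k-2]$ and $x\in[n]$, the variable $z_{a,x}$ has row $\delta\mathbf f_a$.
- **Probes.** For $a\in[k-2]$, each set $Q$ and each $\theta\in\{0,1/K,\dots,1\}$, the variable $w_{a,Q,\theta}$ has row $\delta(\mathbf f_a+\theta\mathbf g_{a,Q})$, where
$$\mathbf g_{a,Q}=\mathbf e_{v_a}+\sum_{x\in Q}\mathbf e_{z_{a,x}}-2\delta\eta\,\mathbf e_{v_{a+1}}.$$

The graph is acyclic. All weights are non-negative, since a probe's weight on $v_{a+1}$ is $\delta\eta(1-2\delta\theta)$. The rows outside the spine have total squared norm $O(1/p)$. Hence, for large $p$,
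$$\|\mathbf A\|_2\le2\eta,\qquad (k-1)\eta^2\le\|\mathbf A\|_F^2\le\frac{(k-1)\eta^2}{1-\eta^2}+O(1/p).\tag{3}$$
Implied constants never depend on the hitting set instance or on the candidate.

For small $\eta$, almost all the squared weight lies on the $k-1$ *links* $v_a\to v_{a+1}$. Reconstructing two links forces the cluster of some $v_a$ to have two children. Two of the $K+1$ probes for each set $Q$ must share a cluster. This will be possible only if exactly one switch of $Q$ joins the cluster of $v_{a+1}$.

**Lemma 1.** *If an exact hitting set exists, then there is an exact candidate with $k$ clusters, an acyclic cluster graph, all $t_r>0$, and $\mathrm{ReconErr}=O(p^{-1/2})$.*

### 3.3 The Lower Bound

We first convert the tolerance into a bound on each equation.

**Lemma 2.** *Let $p$ be large. Suppose a candidate for the model above has at most $K$ clusters, $\mathrm{Gain}\ge0$ and $\mathrm{RAE}_0\le p^{-2k-2}$. Then all entries of $\mathbf T,\mathbf S,\tilde{\mathbf A}$ are $O(1)$, and (2) holds with $\xi=O(p^{-2k-1})$.*

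On the spine, we abbreviate the subscript $v_a$ to $a$. The definition of $\mathbf f_a$ gives
$$\phi_k=\mathbf 0,\qquad \phi_a=\eta\,(s_{a+1}\mathbf e_{\kappa_{a+1}}+\phi_{a+1}).\tag{4}$$
A *$(\Lambda,\xi)$-spine* consists of labels $\kappa_a$ and numbers $s_a,t_a$ for $a\in[k]$, together with a zero-diagonal matrix $\tilde{\mathbf A}$ indexed by the labels that occur. All these numbers must be at most $\Lambda$ in absolute value. They must also satisfy (2), with $\phi_a$ defined by (4).

The *strength* of link $a$ is $|t_a\,\tilde a_{\kappa_a\kappa_{a+1}}\,t_{a+1}|$. For a candidate, this is the magnitude of the link's reconstructed weight.

**Lemma 3.** *In a $(\Lambda,\xi)$-spine, let $M\ne R$ be labels. Suppose that $|\tilde a_{MR}|\ge\beta>0$ and that $|t_c|\ge\beta$ for some $c$ with $\kappa_c=M$. Then $|\tilde a_{RM}|^k=O(\xi)$, with a constant depending only on $k,\Lambda,\beta$.*

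**Lemma 4.** *For all $\gamma,\Lambda>0$ there are $\xi_0,\beta>0$, depending only on $k,\eta,\gamma,\Lambda$, with the following property. If a $(\Lambda,\xi_0)$-spine has two links of strength at least $\gamma$, then there are $a\le k-2$ and distinct labels $P=\kappa_a$, $M=\kappa_{a+1}$ and $R$ such that*
$$\min\{|s_a|,\ |s_{a+1}|,\ |\phi_a(M)|,\ |\phi_a(R)|\}\ge\beta.$$

**Lemma 5.** *Fix $\gamma>0$ and let $p$ be sufficiently large. If a candidate satisfies the hypotheses of Lemma 2 and has two links of strength at least $\gamma$, then an exact hitting set exists.*

Lemmas 1 and 5 give the main result.

**Theorem 6.** *Fix $k\ge3$ and $\varepsilon\in(0,1/4]$. For non-negative acyclic $\mathbf A\in\mathbb Q^{p\times p}$ with $\|\mathbf A\|_2\le\varepsilon$, it is NP-hard to distinguish the following cases.*

1. *Some exact, marginalization-free candidate with $k$ clusters has non-negative $\mathbf T$, an acyclic cluster graph and $\mathrm{ReconErr}\le\varepsilon$.*
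2. *Every candidate with at most $p^{1-\varepsilon}$ clusters and $\mathrm{RAE}_0\le p^{-2k-2}$ has $\mathrm{Gain}\le\frac1{k-1}+\varepsilon$.*

Taking $k$ to be a large constant makes the gap in ReconErr arbitrarily close to $0$ versus $1$. The value $1$ is what merging all variables achieves.

## 4 LEARNING ABSTRACTIONS

### 4.1 Learning π and T Together

Let $\mathrm{OPT}_k$ be the supremum of Gain over candidates with at most $k$ clusters and an acyclic cluster graph. This benchmark includes inexact candidates. In particular, it includes every fit on an All-In partition with at most $k$ clusters.

**Theorem 7.** *For each fixed $\varepsilon>0$ there is a polynomial-time algorithm with the following guarantee. Given acyclic $\mathbf A$ with $\|\mathbf A\|_2\le\lambda\le1/2$, it returns an exact two-cluster candidate with an acyclic cluster graph, possibly with marginalization, such that for all $k\ge2$,*
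$$\mathrm{Gain}\ge\frac{1-4\lambda^2}{k-1}\,\mathrm{OPT}_k-\varepsilon.$$

Call a ratio $c$ *achievable* for $(k,\lambda)$ if the following holds for every $\varepsilon>0$. Some polynomial-time algorithm, given any acyclic $\mathbf A$ with $\|\mathbf A\|_2\le\lambda$, returns an exact candidate with at most $k$ clusters and $\mathrm{Gain}\ge c\,\mathrm{OPT}_k-\varepsilon$. Let $c_k(\lambda)$ be the supremum of the achievable ratios.

**Corollary 8.** *If $\mathrm P\ne\mathrm{NP}$, then for $k\ge3$ and $0<\lambda\le1/2$,*
$$\frac{1-4\lambda^2}{k-1}\le c_k(\lambda)\le\frac1{k-1}.$$

Thus, as $\lambda\to0$, a high-level model with a single edge already gives the best worst-case ratio that an efficient learner can guarantee.

### 4.2 Learning π

The source paper's first stage minimizes Intra using only the graph. It handles the One-Child condition by a randomized merging heuristic. For acyclic cluster graphs, this step can be solved optimally.

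**Proposition 9.** *Given an acyclic graph and a budget $k$, one can minimize Intra in polynomial time over One-Child partitions with at most $k$ clusters and an acyclic cluster graph.*

Requiring All-In makes the problem hard, whether or not One-Child is kept.

**Theorem 10.** *Fix $\varepsilon\in(0,1/2)$. For acyclic graphs on $p$ vertices, it is NP-hard to distinguish the following cases.*

1. *Some two-cluster All-In and One-Child partition has $\mathrm{Intra}\le\varepsilon$.*
2. *Every All-In partition with at most $p^{1-\varepsilon}$ clusters has $\mathrm{Intra}\ge1-\varepsilon$.*

Consider any graphical condition that guarantees an exact, marginalization-free abstraction retaining every edge of the cluster graph. Such a condition implies All-In. Indeed, (2) gives $\phi_r(j)=t_r\tilde a_{ij}\ne0$ for each cluster edge $i\to j$ and each $r$ in $i$ (compare Proposition 7 of the source paper).

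If the condition also accepts every All-In and One-Child partition, then both cases of Theorem 10 apply to it. Unless $\mathrm P=\mathrm{NP}$, no such condition admits a constant-factor approximation of $1-\mathrm{Intra}$ under a cluster budget.

## 5 DISCUSSION

The source paper asks for tighter sufficient conditions with efficient learning methods. Theorem 10 rules out worst-case constant-factor guarantees for such methods in its marginalization-free setting. Marginalization restores a guarantee for weakly coupled models. Theorem 6 shows that neither branching, nor a much larger budget, nor a small inverse-polynomial tolerance improves its limiting constant.

These are worst-case results, and they are compatible with good performance on random graphs. Theorem 6 uses inverse-polynomial weights and does not cover a constant tolerance. Both lower bounds also apply to the class of non-negative models with spectral radius below one, since that class contains our instances. We have not determined the best ratio for cyclic or strongly coupled models.

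## A MATHEMATICAL PROOFS

### A.1 Proof of Lemma 1

Let $H$ be an exact hitting set. Place $v_a$ and all probes $w_{a,Q,\theta}$ in cluster $a$. Place $z_{a,x}$ in cluster $a+1$ if $x\in H$, and in cluster $a$ otherwise. No edge leads to a lower-numbered cluster, so the cluster graph is acyclic.

Set $\tilde a_{ab}=\eta^{b-a}$ for $a<b$, and set the other entries to zero. The rows of $\tilde{\mathbf A}$ satisfy $\tilde{\mathbf a}_a=\eta(\mathbf e_{a+1}+\tilde{\mathbf a}_{a+1})$. We choose $t$ and $s$ so that (2) holds with $\xi=0$.

- For every spine variable, take $t=s=1$. Then $\phi_a=\tilde{\mathbf a}_a$.
- A switch $z_{a,x}$ in cluster $a$ has $\phi=\delta\tilde{\mathbf a}_a$. Take $t=s=\delta$.
- A switch $z_{a,x}$ in cluster $a+1$ has $\phi=\delta\eta(\mathbf e_{a+1}+\tilde{\mathbf a}_{a+1})$. Take $t=\delta\eta$ and $s=2\delta\eta$.
- Since $|Q\cap H|=1$, coordinate $a+1$ of $\mathbf g_{a,Q}\mathbf S$ cancels. So $\mathbf g_{a,Q}\mathbf S=(1+\delta|Q\setminus H|)\mathbf e_a$. For a probe, take $t=\delta$ and $s=\delta+\delta\theta(1+\delta|Q\setminus H|)$.

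This candidate is exact, and all $t_r$ are positive.

Let $\mathbf T_0$ be $\mathbf T$ with its non-spine rows set to zero. It has orthonormal columns, and $\mathbf T_0\tilde{\mathbf A}\mathbf T_0^T$ is exactly the spine part of $\mathbf A$. The rest of $\mathbf A$ has Frobenius norm $O(p^{-1/2})$. The same holds for $\mathbf T-\mathbf T_0$, and hence for $\mathbf T^\dagger-\mathbf T_0^T$. The bound on ReconErr follows from (3). □

### A.2 Proof of Lemma 2

The columns of $\mathbf T$ are orthonormal, so $\mathbf T^\dagger=\mathbf T^T$. From $\mathrm{Gain}\ge0$ we obtain
$$\|\tilde{\mathbf A}\|_F=\|\mathbf T\tilde{\mathbf A}\mathbf T^T\|_F\le2\|\mathbf A\|_F=O(1).$$

By (3), $\|\mathbf E\|_2\le2$. The denominator of $\mathrm{RAE}_0$ is therefore at most $\|\mathbf{ET}\|_F\le2\sqrt K$. Put $\mathbf D=\mathbf{ET}-\mathbf S\tilde{\mathbf E}$. For each column $\mathbf d$ of $\mathbf D$, the numerator is at least $\mathbb E|\mathbf u^T\mathbf d|=\sqrt{2/\pi}\,\|\mathbf d\|_2$. Since $K\le p$, it follows that
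$$\|\mathbf D\|_F\le3K\cdot\mathrm{RAE}_0\le3p^{-2k-1}.$$

The identity $\boldsymbol\Delta=-(\mathbf I-\mathbf A)\mathbf D(\mathbf I-\tilde{\mathbf A})$ now gives the bound on $\xi$. Finally, $\mathbf S=\mathbf E\bigl(\mathbf T(\mathbf I-\tilde{\mathbf A})+\boldsymbol\Delta\bigr)$ has spectral norm $O(1)$. □

### A.3 Proof of Lemma 3

Put $\mu=|\tilde a_{RM}|\le\Lambda$. Both $|\tilde a_{MR}|$ and $|\tilde a_{RM}|$ are at least $\beta\mu/\Lambda$. Define
$$\tau_c=\max\{|t_b|: b\ge c,\ \kappa_b\in\{M,R\}\},$$
where an empty maximum is zero. Then $\tau_1\ge\beta$ and $\tau_{k+1}=0$.

For $j\in\{M,R\}$ and $c<k$, equations (2) and (4) give
$$|\phi_c(j)|\le\tau_{c+1}+\xi+2|\phi_{c+1}(j)|.$$
Downward induction from $\phi_k=\mathbf 0$ yields $|\phi_c(j)|=O(\tau_{c+1}+\xi)$ for all $c$.

If $\kappa_c\in\{M,R\}$, apply (2) with $j$ equal to the other label. This gives $\mu|t_c|=O(\tau_{c+1}+\xi)$. As $\tau_c$ is non-increasing, $\mu\tau_c=O(\tau_{c+1}+\xi)$ for every $c$. Iterating $k$ times gives $\mu^k\tau_1=O(\xi)$. □

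### A.4 Proof of Lemma 4

**The case $\xi=0$.** Suppose two links have non-zero strength. We find $a$ and $R$ for which the four quantities are non-zero.

Call $c$ *active* if $\phi_c$ has a non-zero coordinate other than $\kappa_c$. If link $c$ has non-zero strength, then $\kappa_c\ne\kappa_{c+1}$ and $c$ is active. Let $b\le k-1$ be the largest active index, and set $M=\kappa_b$ and $R=\kappa_{b+1}$.

Since $b+1$ is not active, (4) shows that $\phi_b$ is a multiple of $\mathbf e_R$. Since $b$ is active, $M\ne R$ and $t_b\tilde a_{MR}=\phi_b(R)\ne0$. Lemma 3 then gives $\tilde a_{RM}=0$.

The earlier of the two links has index below $b$, so $\kappa_1,\dots,\kappa_b$ are not all equal. Let $a<b$ be the largest index with $\kappa_a\ne M$, and set $P=\kappa_a$. Then $a\le k-2$ and $\kappa_{a+1}=M$.

For $a\le c\le b$, equation (4) shows that $\phi_c$ is supported on $\{M,R\}$ and that $\phi_c(R)=\eta^{b-c}\phi_b(R)\neq0$. For $a<c\le b$, it follows that
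$$t_c=\eta^{b-c}t_b,\qquad s_c=t_c+\phi_c(M),\qquad \phi_{c-1}(M)=\eta\bigl(s_c+\phi_c(M)\bigr).$$
Start from $\phi_b(M)=0$ and induct downward. Each $s_c$ and each $\phi_{c-1}(M)$ is non-zero and has the sign of $t_b$. In particular, $s_{a+1}\ne0$ and $\phi_a(M)\ne0$.

Now $t_a\tilde a_{PM}=\phi_a(M)\ne0$ while $\tilde a_{RM}=0$, so $P\ne R$. Therefore $\phi_a(P)=0$ and $s_a=t_a\ne0$.

**Small $\xi$.** Suppose the lemma fails. Then there is a counterexample with $\xi_0=\beta=1/N$ for every positive integer $N$. Up to renaming, there are finitely many labellings of $[k]$. All other data lie in a compact set of bounded dimension.

Pass to a convergent subsequence with a fixed labelling and a fixed pair of links. Its limit is a $(\Lambda,0)$-spine with two links of strength at least $\gamma$. By the first part, the four quantities are non-zero in the limit for some $a$ and $R$. They eventually exceed $1/N$ in absolute value along the subsequence, a contradiction. □

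### A.5 Proof of Lemma 5

Apply Lemma 2, so that $\xi=O(p^{-2k-1})$. Then apply Lemma 4 to obtain $a,P,M,R$ and a constant $\beta>0$.

**Step 1: cluster $R$ has almost no effect on $M$.** By (4), $\phi_{a+1}(R)=\phi_a(R)/\eta$. Apply (2) to $\phi_{a+1}(R)$ and to $\phi_a(M)$. Since all entries are bounded, $|t_{a+1}|$, $|\tilde a_{MR}|$ and $|\tilde a_{PM}|$ are all $\Omega(1)$. Lemma 3 gives $|\tilde a_{RM}|=O(\xi^{1/k})=o(p^{-2})$. Consequently,
$$|\phi_r(M)|=o(p^{-2})\quad\text{for every variable }r\text{ in }R.\tag{5}$$

**Step 2: the switches.** Each switch $z=z_{a,x}$ has $\phi_z=\delta\phi_a$. Since $|\phi_z(M)|\ge\beta/p$, equation (5) shows that $z$ is not in $R$.

If $z$ is in $M$, then (2) gives $t_z=\delta\phi_a(R)/\tilde a_{MR}+O(\xi)$. Hence
$$s_z=\sigma+O(\xi),\qquad\text{where }\ \sigma:=\delta\bigl(\phi_a(R)/\tilde a_{MR}+\phi_a(M)\bigr).$$
The number $\sigma$ does not depend on $x$.

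If $z$ is in $P$, compare its equations with those of $v_a$. Coordinate $M$ gives $t_z=\delta t_a+O(\xi)$. Coordinate $P$ then gives $s_z=\delta s_a+O(\xi)$.

Let $H=\{x:z_{a,x}\text{ is in }M\}$. Fix a set $Q$ and put $\psi=\mathbf g_{a,Q}\mathbf S$. Up to $O(\xi)$, switches in $P$ contribute to $\psi(P)$ with the sign of $s_a$. Therefore
$$\psi(R)=0,\qquad |\psi(P)|\ge\beta/2,\qquad \psi(M)=|Q\cap H|\,\sigma-2\delta\eta s_{a+1}+O(\xi).\tag{6}$$

**Step 3: the probes.** Two of the $K+1$ probes for $(a,Q)$ share a cluster $i$. Let their parameters be $\theta$ and $\theta'$, so that $|\theta-\theta'|\ge1/p$. Their rows of $\mathbf{AS}$ are
$$y=\delta(\phi_a+\theta\psi),\qquad y'=\delta(\phi_a+\theta'\psi).$$
We have $|\theta'y(M)-\theta y'(M)|=\delta|\theta'-\theta|\,|\phi_a(M)|\ge\beta p^{-2}$. By (5), $i\ne R$.

By (2), outside coordinate $i$ both $y$ and $y'$ are entrywise within $\xi$ of bounded multiples of row $i$ of $\tilde{\mathbf A}$. So for every $j\notin\{i,R\}$,
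$$\delta^2(\theta-\theta')\,\phi_a(R)\,\psi(j)=y(j)y'(R)-y(R)y'(j)=O(\xi),$$
where the first equality uses $\psi(R)=0$. Thus $\psi(j)=O(p^3\xi)=o(1/p)$ for all such $j$. Since $|\psi(P)|\ge\beta/2$, we must have $i=P$. Hence $\psi(M)=o(1/p)$.

**Step 4: decoding.** By (6), uniformly over all sets $Q$,
$$|Q\cap H|\,\sigma=2\delta\eta s_{a+1}+o(1/p).$$
The leading term on the right has magnitude at least $2\eta\beta/p$. The singleton set must therefore meet $H$, and it gives $\sigma=2\delta\eta s_{a+1}+o(1/p)$. Dividing by $\sigma$ gives $|Q\cap H|=1+o(1)$ for every $Q$. These numbers are integers, so $H$ is an exact hitting set. □

### A.6 Proof of Theorem 6

Choose an integer $h>1/\varepsilon$. Since $p=O(K^{1+1/h})$, we have $p^{1-\varepsilon}\le K$ for large instances. The construction takes polynomial time. Choose a rational $\eta\in(0,\varepsilon/4]$, so that $\|\mathbf A\|_2\le\varepsilon$ by (3).

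If an exact hitting set exists, Lemma 1 gives case 1.

Otherwise, take any candidate within the stated budget and tolerance. We may assume $\mathrm{Gain}\ge0$. By Lemma 5 with $\gamma=\eta^2$, at least $k-2$ links have strength below $\eta^2$. Each has true weight $\eta$. By (3), for large $p$,
$$\mathrm{ReconErr}^2\ge\frac{(k-2)\eta^2(1-\eta)^2}{(k-1)\eta^2/(1-\eta^2)+O(1/p)}\ge\frac{k-2}{k-1}-4\eta.$$
This gives case 2. □

### A.7 Proof of Theorem 7

Put $\mathbf B=\mathbf A/\|\mathbf A\|_F$ and $\zeta=\varepsilon/6$, where we may assume $\varepsilon\le1$. Call $L\subseteq[p]$ a *dicut* if no edge enters $L$ from its complement $R$. For a dicut, $\mathbf F_R\mathbf B\mathbf F_L=\mathbf 0$, so
$$\mathbf B_L:=\mathbf F_L\mathbf B\mathbf F_R=\mathbf F_L\mathbf B-\mathbf B\mathbf F_L.\tag{7}$$
Let $\sigma_*\le1$ be the maximum of $\|\mathbf B_L\|_2$ over all dicuts.

**Step 1: bounding the optimum.** Take a candidate with $k'\le k$ clusters and an acyclic cluster graph. Number the clusters topologically, and let $\mathbf t_j$ be the columns of $\mathbf T$. The union $L_j$ of the clusters before $j$ is a dicut. Then
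$$\|\mathbf A\|_F^2\,\mathrm{Gain}=\sum_{i\ne j}\bigl(2\tilde a_{ij}\,\mathbf t_i^T\mathbf A\mathbf t_j-\tilde a_{ij}^2\bigr)\le\sum_{i<j}(\mathbf t_i^T\mathbf A\mathbf t_j)^2\le\sum_{j=2}^{k'}\|\mathbf F_{L_j}\mathbf A\mathbf t_j\|_2^2.$$
Hence $\mathrm{OPT}_k\le(k-1)\sigma_*^2$.

**Step 2: finding a good dicut.** For vectors $\mathbf x,\mathbf y$ and $\chi\in[0,1]$, define
$$\Phi(L)=2\mathbf x^T\mathbf B_L\mathbf y-\chi\bigl(\|\mathbf F_L\mathbf x\|_2^2+\|\mathbf F_R\mathbf y\|_2^2\bigr).$$
If $\Phi(L)>0$, then $\|\mathbf B_L\|_2>\chi$. By (7), $\Phi$ is affine in the indicator of $L$. It can therefore be maximized over dicuts by one minimum-cut computation (Picard, 1976).

For any $\nu>0$, at most $\nu^{-2}$ singular values of $\mathbf B$ exceed $\nu$. So the images of the unit ball under $\mathbf B$ and $\mathbf B^T$ have $(\zeta^3/4)$-nets whose sizes depend only on $\zeta$. A truncated singular value decomposition gives such nets.

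Maximize $\Phi$ for each $\mathbf x$ in the first net, each $\mathbf y$ in the second, and each multiple $\chi\in[0,1]$ of $\zeta$. List the resulting dicuts with $\mathbf B_L\neq\mathbf 0$. Also list one dicut consisting of a source that has an outgoing edge.

We claim that some listed dicut has $\|\mathbf B_L\|_2\ge\sigma_*-2\zeta$. This is clear if $\sigma_*\le2\zeta$. Otherwise, let $L$ attain $\sigma_*$, and let $\mathbf q,\mathbf v$ be top left and right unit singular vectors of $\mathbf B_L$. Set $\mathbf x=\mathbf{Bv}$ and $\mathbf y=\mathbf B^T\mathbf q$. Then $\mathbf F_L\mathbf x=\sigma_*\mathbf q$ and $\mathbf F_R\mathbf y=\sigma_*\mathbf v$. For a grid value $\chi\in[\sigma_*-2\zeta,\sigma_*-\zeta]$,
$$\Phi(L)=2\sigma_*^2(\sigma_*-\chi)\ge8\zeta^3.$$
On vectors of norm at most $2$, $\Phi$ is $8$-Lipschitz in each of $\mathbf x$ and $\mathbf y$. Moving to the nearest net points leaves $\Phi(L)\ge4\zeta^3>0$. The maximizer for those net points therefore has norm above $\chi$, which proves the claim.

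**Step 3: building the abstraction.** Choose a listed dicut $L$ and a unit vector $\mathbf t_R$, supported on $R$, that maximize $\|\mathbf B_L\mathbf t_R\|_2$ to within $\zeta$. Then $\|\mathbf B_L\mathbf t_R\|_2\ge\sigma_*-3\zeta$. Use the clusters $L$ and $R$, with
$$\mathbf s_R=(\mathbf I-\mathbf A_{RR})^{-1}\mathbf t_R,\qquad \mathbf t_L=\mathbf A_{LR}\mathbf s_R,\qquad \mathbf s_L=(\mathbf I-\mathbf A_{LL})^{-1}\mathbf t_L,$$
and with $\tilde a_{LR}=1$ and $\tilde a_{RL}=0$. If $\mathbf A_{LR}\mathbf s_R=\mathbf 0$, instead take any non-zero $\mathbf t_L$ and set $\tilde a_{LR}=0$. Substitution in (1) shows that the candidate is exact.

Its reconstruction is $\mathbf A_{LR}\mathbf s_R\mathbf t_R^T$ on the block $(L,R)$ and zero elsewhere. Also $\|\mathbf s_R-\mathbf t_R\|_2\le\lambda/(1-\lambda)\le2\lambda$. Therefore
$$\mathrm{Gain}=\|\mathbf B_L\mathbf t_R\|_2^2-\|\mathbf B_L(\mathbf s_R-\mathbf t_R)\|_2^2\ge(1-4\lambda^2)\sigma_*^2-6\zeta.$$
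Step 1 now gives the stated bound.

The numerical steps have constant slack, so rational approximations to norms and singular vectors suffice. Exactness holds for every choice of $\mathbf t_R$. We can thus carry out Step 3 in rational arithmetic, without normalizing. □

### A.8 Proof of Corollary 8

The lower bound is Theorem 7. Suppose some $c>1/(k-1)$ is achievable. Choose $\varepsilon\le\min\{\lambda,1/4\}$ so small that
$$c(1-\varepsilon^2)-\varepsilon>\frac1{k-1}+\varepsilon.$$
The Gain of the algorithm's output then distinguishes the two cases of Theorem 6. □

### A.9 Proof of Proposition 9

Take an acyclic One-Child partition with at most $k$ clusters. Let $d_r$ be the length of the unique path from the cluster of $r$ to a childless cluster. Then
$$0\le d_r\le k-1,\qquad 0\le d_r-d_{r'}\le1\quad\text{for each edge }r\to r'.$$
The difference equals $1$ exactly on the edges between clusters.

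Conversely, the level sets of any integer solution form such a partition. Its inter-cluster edges are again those with difference $1$. It therefore suffices to maximize $\sum_{r\to r'}(d_r-d_{r'})$ over integer solutions. Difference constraints are totally unimodular, so linear programming solves this problem. □

### A.10 Proof of Theorem 10

Dinur et al. (2005) prove the following for all $q\ge3$ and small $\zeta>0$. It is NP-hard to distinguish $q$-uniform hypergraphs that have a vertex cover of relative size at most $1/(q-1)+\zeta$ from those in which every cover has relative size at least $1-\zeta$. Their vertex weights can be removed by duplicating vertices.

Choose $q$ and $\zeta$ so that the first threshold is at most $\varepsilon/2$ and the second is at least $1-\varepsilon/2$. Let the hypergraph have $n$ vertices and $m$ hyperedges. By taking disjoint copies, we may assume that $n$ is large.

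**Construction.** Put $K=(n+m)^h$ for an integer $h>1/\varepsilon$, and put $N=m(K+1)$. Create the following vertices and edges.

- Sinks $\omega_1,\dots,\omega_N$.
- For each hypergraph vertex $x$, a vertex $y_x$ with an edge to every sink. Call these $nN$ edges *main edges*.
- For each hyperedge $Q$, a chain $c_{Q,0},\dots,c_{Q,K}$. Add the edges $c_{Q,0}\to y_x$ for $x\in Q$. For $\ell\ge1$, add $c_{Q,\ell}\to c_{Q,\ell-1}$ and $c_{Q,\ell}\to\omega_1$.

The graph is acyclic and has $p=2N+n$ vertices, so $p^{1-\varepsilon}\le K$ for large $n$. There are $m(q+2K)\le qN$ edges other than the main edges. Main edges thus form a fraction at least $n/(n+q)$ of all edges.

**A small cover gives case 1.** Let $I$ be the complement of a cover of size at most $\varepsilon n/2$. Let $L$ contain the vertices $y_x$ with $x\in I$, together with the chains of all hyperedges that meet $I$. No edge enters $L$ from its complement.

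Every vertex of $L$ has an edge leaving $L$. For $c_{Q,0}$ this holds because $Q\not\subseteq I$. The other vertices of $L$ have edges to sinks. So $L$ and its complement form an All-In and One-Child partition, and
$$\mathrm{Intra}\le1-(1-\varepsilon/2)\frac n{n+q}\le\varepsilon.$$

**If all covers are large, case 2 holds.** Take an All-In partition with at most $K$ clusters, and let $R$ be the cluster of $\omega_1$. By All-In, $R$ has no children. We claim that $\{x:y_x\in R\}$ is a vertex cover.

Suppose that it misses a hyperedge $Q$. Let $C_\ell$ be the cluster of $c_{Q,\ell}$. Call a cluster *bad* if it differs from $R$ and its set of children is not $\{R\}$.

The vertex $c_{Q,0}$ has outgoing edges, and none of them enters $R$. Hence $C_0\ne R$. By All-In, $R$ is not a child of $C_0$. So $C_0$ is bad.

Now suppose that $C_\ell$ is bad. The two children of $c_{Q,\ell+1}$ lie in $C_\ell$ and $R$. If $c_{Q,\ell+1}$ belonged to $C_\ell$, All-In would make $\{R\}$ the set of children of $C_\ell$. Therefore $C_{\ell+1}\ne C_\ell$. The cluster $C_{\ell+1}$ then has the child $C_\ell\ne R$, so it is also bad.

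We obtain a path $C_K\to\dots\to C_0$ in an acyclic cluster graph. This path has $K+1$ distinct clusters, a contradiction. The claim follows.

Thus $R$ contains at least $(1-\varepsilon/2)n$ of the vertices $y_x$. Since $R$ has no children, all their edges lie inside $R$. Hence
$$\mathrm{Intra}\ge(1-\varepsilon/2)\frac n{n+q}\ge1-\varepsilon.\qquad\square$$
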